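\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\bmat}{\begin{pmatrix}}
\newcommand{\emat}{\end{pmatrix}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\Lrow}{L_{\mathrm{row}}}
\newcommand{\Lcol}{L_{\mathrm{col}}}
\DeclareMathOperator{\diag}{diag}

\title{Alternate minimization and singular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 11C20.}
\keywords{Matrix scaling, Sinkhorn limits, finite termination.}

\begin{document}

\begin{abstract}
Nathanson showed that alternate row and column scaling makes a positive
$2\times 2$ matrix doubly stochastic either within two steps or never, and he
classified the matrices of the first kind. This note gives a short proof of the
bound and the classification together. A matrix that needs a finite number
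$L\geq 2$ of steps is singular, and a singular $2\times 2$ matrix is finished
after two steps. The Cohen--Nathanson proof of the bound for $m\times n$ matrices
is also shortened.
\end{abstract}

\maketitle

\section{Alternate row and column scaling}

Call a matrix \emph{positive} if each of its entries is greater than $0$.
Write $\one$ for the column vector of ones, $A^t$ for the transpose of $A$, and
$\diag(\mbv)$ for the diagonal matrix whose diagonal is the vector $\mbv$.
A positive square matrix $A$ is \emph{row stochastic} when $A\one=\one$,
\emph{column stochastic} when $A^t\one=\one$, and \emph{doubly stochastic} when
both equations hold.

\emph{Row scaling} divides every row of $A$ by its sum, and \emph{column scaling}
divides every column by its sum. Each operation multiplies $A$ on one side by an
invertible diagonal matrix, and so preserves rank. Each operation fixes every
doubly stochastic matrix.

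Performing the two operations in turn gives an \emph{alternate minimization sequence}
\[
A=A^{(0)}\longrightarrow A^{(1)}\longrightarrow A^{(2)}\longrightarrow\cdots,
\]
in which one step is one scaling. The \emph{length} of the sequence is the least
$L\geq 0$ for which $A^{(L)}$ is doubly stochastic, or $\infty$ if there is no
such $L$. We denote the length by $\Lrow(A)$ when the first step is a row
scaling, and by $\Lcol(A)$ when it is a column scaling. Transposing every term of
the sequence exchanges the two operations, and so
\begin{equation}\label{eq:transpose}
\Lcol(A)=\Lrow(A^t).
\end{equation}
For example, the sequence
\[
\bmat 1&4\\2&8\emat
\xrightarrow{\ \mathrm{row}\ }
\bmat 1/5&4/5\\1/5&4/5\emat
\xrightarrow{\ \mathrm{col}\ }
\bmat 1/2&1/2\\1/2&1/2\emat
\]
has length $2$.

By work of Sinkhorn~\cite{sink64} and of Sinkhorn and Knopp~\cite{sink-knop67},
the sequence always has a doubly stochastic limit $S(A)$. We do not need this
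result, because a sequence of finite length $L$ is constant from $A^{(L)}$ onward.

Nathanson~\cite[Theorem 7]{nath20} proved that a finite length is at most $2$ for
positive $2\times 2$ matrices, and found all such matrices of length $2$.
His proof moves backward from the last term. It solves for the matrices that are
one step from a doubly stochastic matrix, selects the row stochastic ones, and
shows that these have no column stochastic predecessor unless they are already
doubly stochastic. A fourth calculation gives the classification.

Ekhad and Zeilberger~\cite{ekha-zeil19} found $3\times 3$ matrices of length $2$.
Nathanson~\cite{nath19} constructed $n\times n$ examples, noticed that they are
all singular, and asked whether a nonsingular $3\times 3$ example exists.
The two-step bound holds for nonnegative $m\times n$ matrices with prescribed row
and column sums. This was proved by Cohen and Nathanson~\cite{cohe-nath19} and
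earlier, in the language of iterative proportional fitting, by
Reffel~\cite{reff14}. (Reffel's result is quoted from his abstract, and his proof
is not compared here.) Cohen and Nathanson examine the last three terms of the
sequence. They find one vector in the kernel of the last term and another in the
image of its transpose, and prove an inequality that contradicts the
orthogonality of the two. Their argument gives the bound but not the classification.

The proof in Section~\ref{sec:2x2} borrows two things: the kernel vector of Cohen
and Nathanson \cite[relation (4)]{cohe-nath19}, and the
sequence~\eqref{eq:forward} below, which appears at the end of Nathanson's proof.
The contribution of this note is the observation that the rest of both arguments
can be discarded. Since scaling preserves rank, the kernel vector shows that the
\emph{first} term is singular, and the algorithm can then be run forward.
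This gives the bound and the classification at once. It needs no inequality, no
orthogonality, no rational equations in the entries, and no analysis of $A^{(L-2)}$.

\section{Finite sequences of $2\times 2$ matrices}\label{sec:2x2}

We begin with the matrices of length at most $1$, found
in~\cite[Theorem 5]{nath20}. They complete the classification, but play no part
in the proof of the main result, Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:one}
For a positive $2\times 2$ matrix $A$, we have $\Lrow(A)\leq 1$ exactly when,
for some $a,b,t>0$,
\[
A=\bmat a&b\\bt&at\emat,
\qquad\text{and then}\qquad
S(A)=\frac{1}{a+b}\bmat a&b\\b&a\emat.
\]
The matrices with $\Lcol(A)\leq 1$ are the transposes of these, and have the
same limits.
\end{theorem}

\begin{proof}
A row stochastic matrix with first row $(\alpha,\beta)$ is column stochastic
exactly when its second row is $(1-\alpha,1-\beta)=(\beta,\alpha)$. Hence row
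scaling makes $A$ doubly stochastic exactly when the second row of $A$ is
proportional to the first row reversed. The statement about columns follows by
transposition.
\end{proof}

\begin{lemma}\label{lem:singular}
If an alternate minimization sequence of a positive square matrix $A$ has finite
length $L\geq 2$, then $A$ is singular.
\end{lemma}

\begin{proof}
After transposing if necessary, we may assume that $S=A^{(L)}$ comes from
$B=A^{(L-1)}$ by column scaling. Then $B=S\diag(\mbv)$, where $\mbv$ is the
vector of column sums of $B$. Since $L\geq 2$, the matrix $B$ is the result of a
row scaling, and so
\[
S\mbv=B\one=\one=S\one.
\]
But $\mbv\neq\one$, because $B$ is not doubly stochastic. Thus $S$ is singular,
and so is $A$, which has the same rank.
\end{proof}

\begin{theorem}[Nathanson]\label{thm:main}
An alternate minimization sequence of a positive $2\times 2$ matrix $A$ has
length $0$, $1$, $2$, or $\infty$. Moreover,
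\begin{align*}
\Lrow(A)=2 &\iff A=\bmat p&pt\\r&rt\emat
\text{ for some $p,r,t>0$ with $t\neq 1$,}\\
\Lcol(A)=2 &\iff A=\bmat p&q\\pt&qt\emat
\text{ for some $p,q,t>0$ with $t\neq 1$.}
\end{align*}
Whenever the length is $2$, all four entries of $S(A)$ equal $1/2$.
\end{theorem}

In~\cite{nath20} the two cases are labelled by the second step, which is a column
scaling in the first case and a row scaling in the second. A matrix can belong to
both families.

\begin{proof}
By~\eqref{eq:transpose}, it is enough to treat the sequence that starts with a
row scaling. If $2\leq\Lrow(A)<\infty$, then $A$ is singular by
Lemma~\ref{lem:singular}, so its second column is $t$ times its first for some
$t>0$. For every positive matrix of this form, the sequence begins
\begin{equation}\label{eq:forward}
\bmat p&pt\\r&rt\emat
\xrightarrow{\ \mathrm{row}\ }
\frac{1}{1+t}\bmat 1&t\\1&t\emat
\xrightarrow{\ \mathrm{col}\ }
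\bmat 1/2&1/2\\1/2&1/2\emat.
\end{equation}
The last matrix is doubly stochastic, and the middle one is doubly stochastic
exactly when $t=1$. The length is therefore $2$ if $t\neq 1$, and at most $1$ if
$t=1$. All of the assertions follow.
\end{proof}

For example, $\left(\begin{smallmatrix}1&1\\1&4\end{smallmatrix}\right)$ is
nonsingular and has neither of the forms in Theorem~\ref{thm:one}, so both of its
sequences have infinite length.

\section{Finite sequences of $m\times n$ matrices}

For larger matrices, singularity no longer means rank $1$. The matrix
\[
\bmat 2&2&6\\2&1&2\\9&3&3\emat
\]
of Ekhad and Zeilberger~\cite{ekha-zeil19} has rank $2$ and satisfies $\Lrow=2$.
The general bound nevertheless has a short proof, which consists of adding up entries.

Fix positive numbers $r_1,\ldots,r_m$ and $c_1,\ldots,c_n$, and let $A$ be a
nonnegative $m\times n$ matrix with no zero row and no zero column. Row scaling
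now multiplies row $i$ by the positive number that makes its sum $r_i$, and column
scaling multiplies column $j$ by the positive number that makes its sum $c_j$.
Neither operation creates a zero entry, so the two can be alternated indefinitely.
The length of the resulting sequence is the least $L$ for which $A^{(L)}$ has all
of the prescribed row and column sums.

\begin{theorem}[Reffel; Cohen and Nathanson]\label{thm:general}
If this sequence has finite length $L$, then $L\leq 2$.
\end{theorem}

\begin{proof}
Assume that $L\geq 3$. After transposing, and exchanging the $r_i$ with the $c_j$,
if necessary, we may assume that the last step is a column scaling. Then
\[
A^{(L-2)}=B,\qquad A^{(L-1)}=XB,\qquad A^{(L)}=XBY,
\]
where $X$ and $Y=\diag(y_1,\ldots,y_n)$ are diagonal matrices with positive
diagonal entries. Since $L\geq 3$, both $B$ and $XBY$ result from column scalings,
and have column sums $c_j$. Hence $BY$ has column sums $c_jy_j$, and $XB$ has
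column sums $c_j/y_j$.

The matrices $XB$ and $XBY$ have the same row sums, namely $r_i$. Cancelling $X$,
we see that $B$ and $BY$ also have the same row sums as each other. Matrices with
the same row sums have the same sum of entries. Adding the entries of these two
pairs by columns gives
\begin{equation}\label{eq:totals}
\sum_{j=1}^n \frac{c_j}{y_j}=\sum_{j=1}^n c_j=\sum_{j=1}^n c_jy_j,
\end{equation}
and so
\[
\sum_{j=1}^n \frac{c_j(y_j-1)^2}{y_j}
=\sum_{j=1}^n c_j\left(y_j-2+\frac{1}{y_j}\right)=0.
\]
Thus every $y_j$ equals $1$, and $A^{(L-1)}=A^{(L)}$. This contradicts the
minimality of $L$.
\end{proof}

With $z_j=y_j^{-1}-1$, the identities~\eqref{eq:totals} become equations (5)
and (7) of~\cite{cohe-nath19}, so this proof is a shortened form of the one given
there. Adding entries replaces the argument with kernels and images, and a sum of
squares replaces the separate inequality lemma.

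\section{Further problems}

The arguments above do not answer the following questions.

\begin{problem}
Allow real entries of either sign, and assume that no row or column sum used as a
divisor is $0$. The proof of Lemma~\ref{lem:singular} is still valid, but the last
step in the proof of Theorem~\ref{thm:general} is not. Which finite lengths occur
for $n\times n$ matrices when $n\geq 3$?
\end{problem}

\begin{problem}
A positive array with $d\geq 3$ indices can be scaled in each of its $d$
directions in cyclic order, so that each step gives the slices in one direction
prescribed sums. When all of the prescribed sums are attained after finitely many
steps, is the number of steps bounded in terms of $d$ alone?
\end{problem}

\end{document}
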